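# Tikhonov Regularization without Boundary Effects: One Hilbert Scale for the Sobolev Spaces of All Orders on a Lipschitz Domain

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, for instance $(0,1)$. For every integer $m\ge1$ and $0<\varepsilon<1$ we construct a quadratic penalty $J$ with

$$(1-\varepsilon)|u|_m^2\le J(u)\le(1+\varepsilon)|u|_m^2$$

whose operator $A$ satisfies $D(A^{s/2m})=H^s(\Omega)$ for **all** $s\ge0$. The corresponding Tikhonov regularizer obeys

$$\|f-f_\lambda\|_r\le C\lambda^{(s-r)/2m}\|f\|_s,\qquad 0\le r\le s\le r+2m,$$

with no boundary condition on $f$. Behind this is a characterization: the restrictions of the spaces $H^s(\mathbb R^d)$, $s\ge0$, to a bounded domain form a Hilbert scale, up to equivalent norms, if and only if the domain satisfies the measure density condition. The generator can then be chosen with an orthonormal eigenbasis of $C^\infty$ wavelets that describes all the Besov spaces $B^s_{pq}(\Omega)$, $s>0$, $1\le p,q\le\infty$, at once.

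## 1. Introduction

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain, that is, a nonempty bounded connected open set. For $s\ge0$, $H^s=H^s(\Omega)$ consists of the restrictions to $\Omega$ of functions in $H^s(\mathbb R^d)$, with the quotient norm $\|\cdot\|_s$. Its dual with respect to the inner product $\langle\cdot,\cdot\rangle$ of $H^0=L^2(\Omega)$ is $H^{-s}$. Besov spaces on $\Omega$ are also defined by restriction. On a Lipschitz domain these are the usual spaces (cf. [20, 21]). Writing $\nabla^mu$ for the full array of derivatives of order $m$, we put

$$|u|_m^2=\int_\Omega|\nabla^mu|^2\,dx. \tag{1}$$

The Tikhonov regularizer $f_\lambda$ of $f$ with quadratic penalty $J$ solves

$$\min_{u\in H^m}\{\lambda J(u)+\|f-u\|_0^2\},\qquad\lambda>0. \tag{2}$$

For the classical penalty (1), the rate of convergence depends on the behavior of $f$ at the boundary. After work of Ragozin [17] and of Rice and Rosenblatt [18], Utreras [22] obtained the following result.

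**Theorem 1 (Utreras).** *Let $\Omega=(0,1)$, $J(u)=|u|_m^2$, $f\in H^{2m}$ and $m-1\le k\le2m-2$. If $f^{(j)}$ vanishes at $0$ and $1$ for $m\le j\le k$, then $\|f-f_\lambda\|_0^2=O(\lambda^{(2k+3)/2m})$.*

With no boundary condition this gives $\lambda^{1+1/2m}$, whereas the same smoothness gives $\lambda^2$ in the periodic problem. The cause, identified in [22], is that the coefficients of a smooth function in the eigenbasis of the penalty decay slowly. It is natural to ask whether this is forced by the boundary or comes from the choice of penalty. That is, is there a self-adjoint operator $\Lambda\ge I$ in $L^2(\Omega)$ such that

$$D(\Lambda^s)=H^s\quad\text{with equivalent norms, for every }s\ge0\,? \tag{3}$$

Such a Hilbert scale is the setting of Natterer's error bounds for ill-posed problems [13]. Neubauer [15] showed that the usual Sobolev spaces on a bounded set do not form one; indeed, the operator determined by a usual norm carries natural boundary conditions. Equivalent norms can carry different conditions, as Karvonen, Santin and Wenzel [10] point out. In their superconvergence theorems, and in the converse theorems of Wenzel [24], these conditions remain part of the hypotheses on $f$. For univariate smoothing splines, Oehlert [16] reduces the boundary bias by relaxing the penalty near the end points.

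It is easy to obtain (3) on a bounded range $0\le s\le S$, by taking a fractional power of the operator of the $H^S$ norm. The bases of [5–7] also cover a bounded range fixed in advance, and those of [1], in a very general setting, have Hölder regularity. On $\mathbb R^d$ the wavelets of Lemarié and Meyer [12] serve all orders at once. We know of no earlier operator or localized orthonormal basis that does this on a bounded domain, even on an interval.

We prove that an operator with property (3) exists if and only if, for some $c>0$,

$$|\Omega\cap B(x,r)|\ge cr^d,\qquad x\in\Omega,\ 0<r\le1. \tag{4}$$

This is the measure density condition of extension theory [9], and every Lipschitz domain satisfies it. On a Lipschitz domain we prove moreover that the scale can be generated by a penalty with

$$(1-\varepsilon)|u|_m^2\le J(u)\le(1+\varepsilon)|u|_m^2,\qquad u\in H^m. \tag{5}$$

Thus an arbitrarily small relative change of (1) removes the boundary effects of every order. A compact change cannot do so. We make no claim about the size of the constants or the cost of computing $J$.

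The idea is to construct an approximate logarithm of $\Lambda$, which is done in Section 2. In Section 3 we show that its spectral subspaces describe every $H^s$. This step is modeled on the localization of one-dimensional Wannier functions by Kivelson [11] and by Nenciu and Nenciu [14], with the logarithm of frequency in the role of position. Section 4 localizes the eigenfunctions in space by commutator estimates in the manner of Beals [2]. Section 5 contains the convergence rates.

## 2. The Construction of the Expansion

We assume (4) from now on, except in the necessity part of Theorem 9. Constants may depend on $\Omega$ and on orders such as $s,k,N,\alpha$, but not on the levels $i,j,l$. Functions are real, and we complexify only to use resolvents. We write $\|V\|_{a\to b}$ for the norm of $V\colon H^a\to H^b$, with $\|V\|=\|V\|_{0\to0}$, and $\mathcal P_n$ for the polynomials of degree at most $n$.

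We shall use the Littlewood–Paley decomposition in the following form (cf. [3, Chaps. 3 and 6]). It includes $H^s=B^s_{22}$.

**Theorem 2.** *Let $s>0$ and $1\le p,q\le\infty$. Every $F\in B^s_{pq}(\mathbb R^d)$ is a sum $\sum_{n\ge0}F_n$ of smooth functions with*

$$\|F_n\|_{W^{k,p}(\mathbb R^d)}\le C_k2^{n(k-s)}c_n,\qquad k=0,1,\dots, \tag{6}$$

*where $\|(c_n)\|_{\ell^q}\le C\|F\|_{B^s_{pq}}$. Conversely, if functions $F_n$ satisfy (6) for $k=0$ and for one $k>s$, then $\|\sum F_n\|_{B^s_{pq}}\le C\|(c_n)\|_{\ell^q}$.*

Condition (4) implies

$$\sup_{B(x,3r)}P^2\le C_nr^{-d}\int_{\Omega\cap B(x,r)}P^2,\qquad P\in\mathcal P_n,\ x\in\Omega,\ 0<r\le1. \tag{7}$$

This follows by scaling and compactness, since for $P\ne0$ the measure of $\{|P|<\delta\}\cap B(0,1)$ tends to zero with $\delta$.

For $0<h\le1$ fix a smooth function $\theta_h$ that equals $1$ on $\Omega$, is supported in the open $h$-neighborhood of $\Omega$, and satisfies $|\partial^\beta\theta_h|\le C_\beta h^{-|\beta|}$.

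**Lemma 3.** *For an integer $k\ge1$ and $0<h\le1$, every $f\in H^k$ has an extension $F$ with*

$$\|F\|_{L^2(\mathbb R^d)}+h^k\|F\|_{H^k(\mathbb R^d)}\le C(\|f\|_0+h^k\|f\|_k). \tag{8}$$

*Moreover,*

$$\|f\|_b^2\le C\|f\|_0\|f\|_{2b},\qquad b\in\mathbb Z. \tag{9}$$

*Proof.* Let $G$ be the extension of least $H^k$ norm, and let $B=B(x,3h)$ with $x\in\Omega$. The Bramble–Hilbert lemma gives $P\in\mathcal P_{k-1}$ with $h^l\|\nabla^l(G-P)\|_{L^2(B)}\le Ch^k\|\nabla^kG\|_{L^2(B)}$ for $0\le l\le k$. Estimating $P$ by (7), we find

$$h^l\|\nabla^lG\|_{L^2(B)}\le C\big(\|f\|_{L^2(\Omega\cap B)}+h^k\|\nabla^kG\|_{L^2(B)}\big).$$

Square this and sum over $x$ in a maximal $h$-separated subset of $\Omega$. It follows that $F=\theta_hG$ satisfies (8).

Inequality (9) holds on $\mathbb R^d$. For $b>0$ apply it to $F$, with $k=2b$ and $h^{2b}=\|f\|_0/\|f\|_{2b}$. For $b<0$ apply it to the extension of $f$ by zero, whose $H^b(\mathbb R^d)$ norm is $\|f\|_b$. ∎

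A sequence of operators $V_jf(x)=\int_\Omega V_j(x,y)f(y)\,dy$, $j\ge0$, will be called *regular* if its kernels are smooth on $\mathbb R^d\times\mathbb R^d$ and, for all $\beta,\gamma,N$,

$$|\partial_x^\beta\partial_y^\gamma V_j(x,y)|\le C2^{j(d+|\beta|+|\gamma|)}(1+2^j|x-y|)^{-N}. \tag{10}$$

Sums, products, adjoints and fixed shifts of the index preserve regularity. Young's inequality gives, for $1\le p\le\infty$,

$$\|V_jf\|_{W^{k,p}(\mathbb R^d)}\le C2^{jk}\|f\|_{L^p(\Omega)}. \tag{11}$$

Suppose that $(V_j)$ or $(I-V_j)$ is regular, and that for each polynomial $P$ we have $V_jP=0$ on $\Omega$ for all large $j$. Then, for smooth $F$,

$$\|V_j(F|_\Omega)\|_{L^p(\Omega)}\le C2^{-jk}\|F\|_{W^{k,p}(\mathbb R^d)}. \tag{12}$$

Indeed, for large $j$ we may subtract from $F$ its Taylor polynomial of degree $k-1$ at $x$. The remainder at $x+w$ is at most $C|w|^k\int_0^1|\nabla^kF(x+tw)|\,dt$, and Minkowski's inequality gives (12). The finitely many other $j$ only affect the constant. By density, $\|V_j\|_{k\to0}\le C2^{-jk}$.

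We first need kernels that reproduce polynomials of unbounded degree. Related moment constructions underlie the degree-independent extension operators of [8, 19–21].

**Lemma 4.** *There are a regular sequence $(K_j)$ and nondecreasing integers $n_j\ge0$, tending to infinity, such that*

$$K_jP(x)=P(x),\qquad P\in\mathcal P_{n_j},\quad\operatorname{dist}(x,\Omega)\le2^{-j}. \tag{13}$$

*Proof.* Fix $z\in\Omega$ and pass to $\Omega'=2^j(\Omega-z)$. Let $\omega\ge0$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. We shall choose radii $1=R_0<R_1<\cdots$ independent of $z$ and $j$.

For $R_n\le2^j$, let $\pi_nf\in\mathcal P_n$ be the least squares approximation to $f$ on $\Omega'$ with weight $\omega(y/R_n)$. Define

$$L_0=\pi_0,\qquad L_n=L_{n-1}+(I-L_{n-1})\pi_n.$$

Then $L_n$ maps into $\mathcal P_n$ and reproduces $\mathcal P_n$. In particular, only the terms of degree $n$ in $\pi_nf$ contribute to $(L_n-L_{n-1})f$.

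By (7), the Gram matrix of the monomials $(y/R_n)^\alpha$, $|\alpha|\le n$, for the measure $R_n^{-d}\omega(y/R_n)\,dy$ on $\Omega'$ has an inverse bounded independently of $R_n,z,j$. Hence the kernel of $L_n-L_{n-1}$ is

$$R_n^{-n-d}\sum_{|\alpha|=n}\big[(I-L_{n-1})x^\alpha\big](x)\,P_\alpha(y/R_n)\,\omega(y/R_n), \tag{14}$$

where the coefficients of $P_\alpha\in\mathcal P_n$ are at most $C_n$ in modulus. The coefficients of the polynomial in brackets are bounded in terms of $n,R_0,\dots,R_{n-1}$.

We can therefore take $R_n\ge R_{n-1}+1$ so large that all derivatives of (14) of order at most $n$ are bounded by $2^{-n}R_n^{-n}$ for $|x|\le3$. Note that (14) vanishes for $|y|\ge2R_n$.

Let $n_j$ be the largest $n$ with $R_n\le2^j$. For $|x|\le3$, the derivative $\partial_x^\beta\partial_y^\gamma$ of the kernel of $L_{n_j}$ is at most $C(1+|y|)^{-N}$. This is because the terms (14) with $n\ge\max(N,|\beta|+|\gamma|)$ are summable with that bound, while the finitely many others have uniformly bounded derivatives and supports.

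Now undo the scaling, and let $z$ run through a maximal $2^{-j}$-separated subset of $\Omega$. Take smooth functions $\chi_z$ supported in $B(z,3\cdot2^{-j})$, with $|\partial^\beta\chi_z|\le C2^{j|\beta|}$ and with sum $1$ where $\operatorname{dist}(x,\Omega)\le2^{-j}$. Multiply the kernel belonging to $z$ by $\chi_z(x)$ and sum over $z$. This gives $K_j$. ∎

Next we bring these operators close to a Haar system. By (4), $\Omega$ is a space of homogeneous type. We may thus use [4, Theorem 11], with the generations renumbered and repeated if necessary.

**Theorem 5 (Christ).** *There are nested finite partitions $\mathcal Q_j$, $j\ge0$, of $\Omega$, up to null sets, and $0<\eta\le1$, such that each $Q\in\mathcal Q_j$ satisfies $\operatorname{diam}Q\le C2^{-j}$, $|Q|\ge C^{-1}2^{-jd}$, and*

$$|\{x\in Q:\operatorname{dist}(x,\Omega\setminus Q)\le t2^{-j}\}|\le Ct^\eta|Q|,\qquad t>0. \tag{15}$$

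Let $E_j$ be the operator of averaging over the sets of $\mathcal Q_j$. Put $E_{-1}=0$ and $\Delta_j=E_j-E_{j-1}$. The $\Delta_j$ are mutually orthogonal projections of finite rank with sum $I$. With $\kappa=\eta/2$ we have, for $l\ge i\ge0$,

$$\|(I-E_l)K_i\|+\|(I-E_l)K_i^*\|\le C2^{-(l-i)}, \tag{16}$$

$$\|(I-K_l)E_i\|\le C2^{-\kappa(l-i)}. \tag{17}$$

The first bound follows from (10) and the mean value theorem. For the second, let $g=E_ig$, and let $\rho(x)=\operatorname{dist}(x,\Omega\setminus Q)$ for $x\in Q\in\mathcal Q_i$. Since $K_l1=1$,

$$(I-K_l)g(x)=\int_{\Omega\setminus Q}K_l(x,y)\big(g(x)-g(y)\big)\,dy.$$

The Cauchy–Schwarz inequality and the symmetry of the majorant in (10) give

$$\|(I-K_l)g\|_0^2\le C\int_\Omega g^2(1+2^l\rho)^{-2}\,dx.$$

As $g$ is constant on each $Q$, (15) bounds this by $C2^{-\eta(l-i)}\|g\|_0^2$.

**Lemma 6.** *There is a regular sequence $(S_j)$ of self-adjoint operators such that each polynomial is reproduced on $\Omega$ by $S_j$ for all large $j$, and $\sum_j(S_j-E_j)$ converges strongly to an operator $T$ with $\|T\|\le1/8$.*

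*Proof.* Put $K_l=0$ for $l<0$. For an integer $M\ge1$ define

$$I-S_j=(I-K_{j-M})^*\,(I-K_{j+M}E_jK_{j+M}^*)\,(I-K_{j-M}). \tag{18}$$

The kernel of $E_j$ is at most $C2^{jd}$ and vanishes for $|x-y|>C2^{-j}$. Hence $(S_j)$ is regular for each fixed $M$. It is self-adjoint, and the last factor in (18) gives the reproduction of polynomials.

Let $T_j=S_j-E_j$. In the rest of the proof, constants do not depend on $M$. By (17), the middle factor of (18) differs from $I-E_j$ by $O(2^{-\kappa M})$. By (16), $\|(I-E_j)K_{j-M}\|\le C2^{-M}$. Thus $\|T_j\|\le C2^{-\kappa M}$. We also claim that

$$\|T_j\Delta_i\|\le C2^{-\kappa(|i-j|-M)}.$$

This is clear for $|i-j|\le M$. For $i<j-M$ we have $T_j\Delta_i=-(I-S_j)E_i\Delta_i$, and (17) applies. For $i>j+M$ we have $T_j\Delta_i=S_j(I-E_{i-1})\Delta_i$. Every term in the expansion of $S_j$ ends with $K_{j-M}$, $K_{j-M}^*$ or $K_{j+M}^*$, so the adjoint of (16) applies.

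The geometric mean of the two bounds, with weights $2/3$ and $1/3$, gives $\|T_j\Delta_i\|\le C2^{-\kappa(M+|i-j|)/3}$. Since $T_j$ is self-adjoint,

$$\|\Delta_lT_j\Delta_i\|\le C2^{-\kappa M/3}\,2^{-\kappa(|i-j|+|l-j|)/6}.$$

The Cauchy–Schwarz and Young inequalities now yield

$$\sum_j|\langle T_jf,g\rangle|\le C2^{-\kappa M/3}\|f\|_0\|g\|_0.$$

For large $M$, all partial sums of $\sum T_j$ therefore have norm at most $1/8$. They converge on the range of each $\Delta_i$, hence strongly. ∎

Let $X_0=\sum_jj\Delta_j$ with its natural domain. Our approximate logarithm is the self-adjoint operator $X=X_0-T$. Since $\sum_{j<n}(I-E_j)=\sum_i\min(i,n)\Delta_i$, we have

$$Xf=\lim_{n\to\infty}\sum_{j<n}(I-S_j)f,\qquad f\in D(X)=D(X_0). \tag{19}$$

The spectrum of $X$ lies within $1/8$ of the nonnegative integers. So

$$\Pi_j=\frac1{2\pi\mathrm i}\oint_{|z-j|=1/2}(z-X)^{-1}dz,\qquad j\ge0, \tag{20}$$

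are mutually orthogonal projections, and every $f\in L^2(\Omega)$ has the expansion $f=\sum_j\Pi_jf$. On these circles the resolvents of $X$ and $X_0$ have norms at most $8/3$ and $2$. The resolvent identity then gives

$$\|\Pi_j-\Delta_j\|\le1/3. \tag{21}$$

## 3. The Decay of the Coefficients

Although $\Pi_j$ is close to a Haar projection, we shall see that it satisfies Jackson and Bernstein inequalities of every order. Call a sequence $(V_j)_{j\ge0}$ of operators on $L^2(\Omega)$ *dyadic* if

$$\|V_j\|_{0\to b}+\|V_j^*\|_{0\to b}\le C_b2^{jb},\qquad b\in\mathbb Z. \tag{22}$$

By duality this implies $\|V_j\|_{b\to0}\le C2^{-jb}$.

Put $S_{-1}=0$ and $D_j=S_j-S_{j-1}$. By (11) and (12), the sequence $(D_j)$ is dyadic and $S_j\to I$ strongly. Hence $\sum_jD_j=I$.

**Lemma 7.** *Let $(V_j)$ and $(V_j')$ be dyadic. Then, for all $b\in\mathbb Z$ and $N\ge0$,*

$$\|V_iV_l'\|_{0\to b}\le C2^{ib-N|i-l|},\qquad\sup_j\|V_j\|_{b\to b}<\infty. \tag{23}$$

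*Moreover, there is a dyadic sequence whose $i$th term agrees with $V_i(X-i)$ on $D(X)$.*

*Proof.* For every integer $a$, $\|V_iV_l'\|\le\|V_i\|_{a\to0}\|V_l'\|_{0\to a}\le C2^{a(l-i)}$. This proves the first bound for $b=0$. The general case follows from (9) and $\|V_iV_l'\|_{0\to2b}\le C2^{2ib}$.

For the second bound let $b>0$ and $\|f\|_b\le1$. Write $f=\sum f_n$ by applying Theorem 2 to an extension. For every integer $k\ge0$,

$$\|V_jf_n\|_0\le C2^{-jk+n(k-b)},\qquad\|V_jf_n\|_{2b}\le C2^{2jb-nb}.$$

By (9), $\|V_jf_n\|_b\le C2^{(j-n)(b-k/2)}$. Take $k=0$ for $n>j$ and $k=2b+2$ for $n\le j$, and sum over $n$. The case $b<0$ follows by duality.

Finally, $\sum_{j<n}(I-S_j)=\sum_l\min(l,n)D_l$. So (19) and the first bound give

$$V_i(X-i)f=\sum_l(l-i)V_iD_lf,\qquad f\in D(X).$$

The first bound, applied to $V_iD_l$ and to $D_lV_i^*$, shows that the operators on the right form a dyadic sequence. ∎

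The next lemma is the central step.

**Lemma 8.** *The sequence $(\Pi_j)$ is dyadic.*

*Proof.* Two applications of Lemma 7 give a dyadic sequence $(V_i)$ with $V_i=D_i(X-i)^2$ on $D(X^2)$. For $i\ne j$ the operator $X-i$ is invertible on the range of $\Pi_j$, and

$$Y_{ij}=(X-i)^{-2}\Pi_j\quad\text{satisfies}\quad\|Y_{ij}\|\le2|i-j|^{-2}.$$

We have $D_i\Pi_j=V_iY_{ij}=V_i\Pi_jY_{ij}$. Since $\sum_iD_i=I$, the operator $Z=\Pi_j$ solves, for every $L\ge1$,

$$Z=\sum_{|i-j|\le L}D_i\Pi_j+\sum_{|i-j|>L}V_iZY_{ij}. \tag{24}$$

Fix $b\in\mathbb Z$. By (23) we can choose $L$, independent of $j$, such that

$$2\sup_i\|V_i\|_{a\to a}\sum_{|n|>L}n^{-2}\le\tfrac12\qquad\text{for }a=0\text{ and }a=b.$$

The right side of (24) is then a contraction in $Z$ on the space of bounded operators $H^0\to H^a$, for both values of $a$. One of these two spaces contains the other, so the two fixed points coincide and equal $\Pi_j$. Consequently

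$$\|\Pi_j\|_{0\to b}\le2\sum_{|i-j|\le L}\|D_i\|_{0\to b}\le C2^{jb}.$$

As $\Pi_j$ is self-adjoint, this is (22). ∎

We can now answer the question of the Introduction.

**Theorem 9.** *Let $\Omega$ be a bounded domain. A self-adjoint operator $\Lambda\ge I$ in $L^2(\Omega)$ with property (3) exists if and only if (4) holds. In that case one may take $\Lambda=\sum_j2^j\Pi_j$, so that*

$$\|f\|_s^2\asymp\sum_{j\ge0}4^{js}\|\Pi_jf\|_0^2\qquad\text{for every }s\ge0. \tag{25}$$

*Proof.* Assume (4), let $s>0$, and fix an integer $k>s$. If $f\in H^s$, write $f=\sum f_n$ by Theorem 2. Lemma 8 gives

$$2^{js}\|\Pi_jf\|_0\le C\sum_n2^{(j-n)s}\min\{1,2^{-k(j-n)}\}\,c_n.$$

By Young's inequality, the right side of (25) is at most $C\|f\|_s^2$.

Conversely, let the right side of (25) be finite. Since $\Pi_j^2=\Pi_j$, Lemma 8 gives $\|\Pi_jf\|_k\le C2^{jk}\|\Pi_jf\|_0$. Extend $\Pi_jf$ by Lemma 3 with $h=2^{-j}$. By the second part of Theorem 2, the sum of these extensions is an extension of $f$ in $H^s(\mathbb R^d)$ with the required bound.

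For necessity, assume (3) and fix an integer $k>d/2$. The spectral theorem gives $\|f\|_k^2\le C\|f\|_0\|f\|_{2k}$.

Let $x\in\Omega$, $0<r\le\min(1,\frac12\operatorname{diam}\Omega)$ and $n=1+\dim\mathcal P_{k-1}$. Since $\Omega$ is connected, it contains points $y_1,\dots,y_n$ with $|y_i-x|=ir/2n$. Choose numbers $a_i$ with $\sum a_i^2=1$ and $\sum a_iP(y_i)=0$ for all $P\in\mathcal P_{k-1}$. Take $F\in C_c^\infty(B(x,r))$ with $F(y_i)=a_i$ and $|\partial^\beta F|\le C_\beta r^{-|\beta|}$, and let $f=F|_\Omega$.

For any extension $G\in H^k(\mathbb R^d)$ of $f$, the Sobolev and Bramble–Hilbert inequalities on $B(x,r)$ give

$$1=\sum_ia_iG(y_i)\le Cr^{k-d/2}\|G\|_{H^k(\mathbb R^d)}.$$

Therefore

$$r^{d-2k}\le C\|f\|_k^2\le C\|f\|_0\|f\|_{2k}\le C|\Omega\cap B(x,r)|^{1/2}r^{d/2-2k}.$$

This is (4) for small $r$. The remaining $r\le1$ follow by monotonicity. ∎

By duality, $\Lambda$ also generates the spaces $H^s$ with $s<0$.

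## 4. The Behavior of the Eigenfunctions

To measure errors in $L^p$ we need a localized basis in the range of $\Pi_j$. For a bounded operator $V$ put $\operatorname{ad}_rV=x_rV-Vx_r$, and let $\operatorname{ad}^\alpha=\operatorname{ad}_1^{\alpha_1}\cdots\operatorname{ad}_d^{\alpha_d}$. On kernels, $\operatorname{ad}^\alpha$ is multiplication by $(x-y)^\alpha$.

**Lemma 10.** *For every multi-index $\alpha$ and integer $k\ge0$,*

$$\|\operatorname{ad}^\alpha\Pi_j\|_{0\to k}\le C2^{j(k-|\alpha|)}. \tag{26}$$

*Proof.* Say that a bounded operator $V$ has *gain* $\rho\ge0$ if

$$\|\Pi_iV\Pi_l\|\le C_N2^{-i\rho-N|i-l|}\qquad\text{for all }N.$$

Inserting $I=\sum\Pi_n$ between two factors shows that gains add under multiplication.

For $\alpha\ne0$, the sequence $(2^{j|\alpha|}\operatorname{ad}^\alpha S_j)$ is regular and equal to its adjoint up to sign. It annihilates a given polynomial $P$ for large $j$, because $S_j$ then reproduces $y\mapsto(x-y)^\alpha P(y)$, which vanishes at $y=x$. So it is dyadic. By (23) and Lemma 8,

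$$\|\Pi_i(\operatorname{ad}^\alpha S_j)\Pi_l\|\le C2^{-j|\alpha|-N\max(|i-j|,|l-j|)}.$$

Hence the norm convergent sum $X^{(\alpha)}=-\sum_j\operatorname{ad}^\alpha S_j$ has gain $|\alpha|$. Also $\operatorname{ad}_rX^{(\alpha)}=X^{(\alpha+e_r)}$.

For $f,g\in D(X)$, (19) gives $\langle x_rf,Xg\rangle=\langle x_rXf-X^{(e_r)}f,g\rangle$. Thus multiplication by $x_r$ preserves $D(X)$, and its commutator with $X$ is $X^{(e_r)}$. For $R=(z-X)^{-1}$ it follows that $\operatorname{ad}_rR=RX^{(e_r)}R$.

On the circles in (20), $R$ has gain $0$ uniformly, since it commutes with every $\Pi_i$. By Leibniz's rule and (20), $\operatorname{ad}^\alpha\Pi_j$ has gain $|\alpha|$, uniformly in $j$.

Now apply Leibniz's rule to $\Pi_j=\Pi_j^{|\alpha|+1}$. Each term has an undifferentiated factor. It therefore has the form $V\Pi_jV'$, where $V$ and $V'$ have gains $\rho$ and $\rho'$ with $\rho+\rho'=|\alpha|$. We have $\|\Pi_jV'\|\le C2^{-j\rho'}$ and

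$$\|V\Pi_j\|_{0\to k}\le\sum_i\|\Pi_i\|_{0\to k}\|\Pi_iV\Pi_j\|\le C2^{j(k-\rho)}.$$

Multiplying these bounds gives (26). ∎

**Theorem 11.** *Under (4), the projections in Lemma 8 and Theorem 9 can be chosen so that the range of each $\Pi_j$ has an orthonormal basis $\{\psi_\nu:\nu\in I_j\}$ with the following properties.*

(i) *There are points $x_\nu\in\Omega$ such that any ball of radius $2^{-j}$ contains $x_\nu$ for at most $C$ indices $\nu\in I_j$.*

(ii) *Each $\psi_\nu$, $\nu\in I_j$, has an extension $\Psi_\nu\in C^\infty(\mathbb R^d)$ such that, for all $\beta$ and $N$,*

$$|\partial^\beta\Psi_\nu(x)|\le C_{\beta,N}2^{j(d/2+|\beta|)}(1+2^j|x-x_\nu|)^{-N}. \tag{27}$$

(iii) *Every polynomial is orthogonal in $L^2(\Omega)$ to all but finitely many $\psi_\nu$.*

*Proof. Step 1: a localized basis.* The range of $\Delta_j$ has an orthonormal basis $\{h_\nu:\nu\in I_j\}$ in which each function is supported in one set of $\mathcal Q_{\max(j-1,0)}$, with a bounded number of functions per set. Choose $x_\nu$ in that set. Then (i) holds.

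Let $G_j=\Delta_j(\Delta_j-\Pi_j)\Delta_j$, so that $\|G_j\|\le1/3$ by (21), and put $U_j=\Pi_j(I-G_j)^{-1/2}$. On the range of $\Delta_j$ we have $\Delta_j\Pi_j\Delta_j=I-G_j$. Hence $U_j$ maps this range isometrically into the range of $\Pi_j$. It is onto, since by (21) the two projections have the same finite rank. Set $\psi_\nu=U_jh_\nu$.

The size and support of the kernel of $\Delta_j$ give $\|\operatorname{ad}^\alpha\Delta_j\|\le C2^{-j|\alpha|}$. With (26) and Leibniz's rule we obtain

$$\|\operatorname{ad}^\alpha G_j^n\|\le C_\alpha n^{|\alpha|}3^{-n}2^{-j|\alpha|},\qquad n\ge1.$$

Summing the binomial series shows that $U_j$ satisfies (26). Since

$$(x-x_\nu)^\alpha U_jh_\nu=\sum_{\beta\le\alpha}\binom\alpha\beta(\operatorname{ad}^\beta U_j)\big[(x-x_\nu)^{\alpha-\beta}h_\nu\big],$$

we conclude that

$$\|(x-x_\nu)^\alpha\psi_\nu\|_k\le C2^{j(k-|\alpha|)}. \tag{28}$$

*Step 2: exact moments.* Let $P_1,P_2,\dots$ be polynomials, orthonormal in $L^2(\Omega)$, that span all polynomials. Let $\mathcal V$ be the linear span of the $\psi_\nu$. Call an operator *smoothing* if it is bounded from $H^{-k}$ to $H^k$ for every $k$. Starting from $W_0=I$, we construct unitary operators $W_n$ such that $W_n-I$ is smoothing and $W_nP_i=W_iP_i\in\mathcal V$ for $1\le i\le n$.

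Given $W_{n-1}$, put $v=W_{n-1}P_n$, and let $v'$ be $\sum_{i\le l}\Pi_iv$ divided by its $L^2$ norm. By (25), $v'\to v$ in every $H^k$ as $l\to\infty$. For large $l$, both $v$ and $v'$ are orthogonal to $W_{n-1}P_i$ for $i<n$.

Let $O$ be the reflection in $v^\perp$ followed by the reflection in $(v+v')^\perp$. Then $Ov=v'$, and $O$ fixes $W_{n-1}P_i$ for $i<n$. Moreover $O-I$ is smoothing and tends to zero in each norm $\|\cdot\|_{-k\to k}$ as $l\to\infty$. Put $W_n=OW_{n-1}$, with $l$ so large that $\|W_n-W_{n-1}\|_{-n\to n}\le2^{-n}$.

The limit $W$ is unitary, $W-I$ is smoothing, and $WP_n\in\mathcal V$ for all $n$. Replace $\psi_\nu$ by $W^*\psi_\nu$ and $\Pi_j$ by $W^*\Pi_jW$. Then (iii) holds. Lemma 8 and (25) persist because $W$ and $W^*$ are bounded on every $H^s$. So does (28), because $\Omega$ is bounded and

$$\|(W^*-I)\psi_\nu\|_N\le C\|\psi_\nu\|_{-N}\le C2^{-jN}\qquad\text{for all integers }N\ge0.$$

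*Step 3: one extension for all orders.* Define

$$\Psi_\nu=K_j\psi_\nu+\sum_{i>j}\theta_{2^{-i}}\,(K_i-K_{i-1})\psi_\nu.$$

Fix $\beta$, an integer $N\ge0$ and $k>|\beta|$, and let $w(x)=(1+4^j|x-x_\nu|^2)^N$. Extend $w\psi_\nu$ by Lemma 3, with order $k+d$ and $h=2^{-j}$, and divide the extension by $w$. By (28) and the scaled Sobolev inequality, this gives a $C^k$ extension $G$ of $\psi_\nu$ with

$$|\partial^\gamma G|\le C2^{j(d/2+|\gamma|)}/w,\qquad|\gamma|\le k.$$

Suppose $n_{i-1}\ge k-1$. By (13), the differentiated kernel of the $i$th term annihilates $\mathcal P_{k-1}$. We may therefore subtract from $\psi_\nu(y)$ the Taylor polynomial of $G$ of degree $k-1$ at $x$. The remainder is at most

$$C2^{j(d/2+k)}|x-y|^k(1+2^j|x-y|)^{2N}/w(x).$$

By (10), the derivative $\partial^\beta$ of the $i$th term is at most

$$C2^{jd/2}\,2^{i|\beta|}\,2^{-k(i-j)}/w(x).$$

The same bound holds without any subtraction for $K_j\psi_\nu$, with $i=j$, and for the finitely many $i$ with $n_{i-1}<k-1$. Summation over $i$ gives (27). On $\Omega$ the partial sums equal $K_i\psi_\nu$, and they tend to $\psi_\nu$ by (12). ∎

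From here on, $\Pi_j$ and $\Lambda$ refer to this basis. We write $\hat f_\nu=\int_\Omega f\psi_\nu$ and $\Pi_jf=\sum_{\nu\in I_j}\hat f_\nu\psi_\nu$, which make sense for $f\in L^1(\Omega)$.

**Corollary 12.** *Assume (4). For all $s>0$, $1\le p,q\le\infty$ and $f\in L^1(\Omega)$,*

$$\|f\|_{B^s_{pq}(\Omega)}\asymp\big\|\big(2^{js}\|\Pi_jf\|_{L^p(\Omega)}\big)_j\big\|_{\ell^q}\asymp\Big\|\Big(2^{j(s+d/2-d/p)}\|(\hat f_\nu)_{\nu\in I_j}\|_{\ell^p}\Big)_j\Big\|_{\ell^q}. \tag{29}$$

*When these quantities are finite, $f=\sum_j\Pi_jf$ in $L^p(\Omega)$.*

*Proof.* The kernels $\sum_{\nu\in I_j}\Psi_\nu(x)\Psi_\nu(y)$ form a regular sequence that annihilates each polynomial for large $j$. So (11) and (12) hold for $\Pi_j$. With Theorem 2, inequality (12) bounds the second quantity in (29) by the first, as in the proof of (25).

Conversely, apply (11) to $\Pi_jf$. It shows that the extension $\sum_{\nu\in I_j}\hat f_\nu\Psi_\nu$ has $W^{k,p}$ norm at most $C2^{jk}\|\Pi_jf\|_{L^p(\Omega)}$. By Theorem 2, $\sum_j\Pi_jf$ belongs to $B^s_{pq}(\Omega)$ with the required bound. Its difference from $f$ has zero coefficients. By (iii), every polynomial is a finite combination of the $\psi_\nu$. So the difference is orthogonal to all polynomials and vanishes.

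The second equivalence follows from Schur's test and the bounds $\|\psi_\nu\|_{L^1}\le C2^{-jd/2}$ and $\sum_{\nu\in I_j}|\psi_\nu|\le C2^{jd/2}$. ∎

## 5. Convergence Rates without Boundary Conditions

Consider first the penalty $\|\Lambda^mu\|_0^2\asymp\|u\|_m^2$. The solution of (2) is then

$$f_\lambda=\sum_{j\ge0}\frac{\Pi_jf}{1+\lambda4^{mj}}, \tag{30}$$

and this formula defines $f_\lambda$ for every $f\in L^p(\Omega)$.

**Theorem 13.** *Assume (4), and let $1\le p\le\infty$, $0<s<2m$ and $f\in L^p(\Omega)$. The regularizer (30) satisfies $\|f-f_\lambda\|_{L^p(\Omega)}=O(\lambda^{s/2m})$ as $\lambda\to0$ if and only if $f\in B^s_{p\infty}(\Omega)$.*

*Proof.* If $f\in B^s_{p\infty}(\Omega)$, then (29) bounds the error by $C\sum_j\min(1,\lambda4^{mj})2^{-js}\le C\lambda^{s/2m}$. Conversely, $\Pi_jf=2\Pi_j(f-f_\lambda)$ for $\lambda=4^{-mj}$, and the $\Pi_j$ are uniformly bounded on $L^p(\Omega)$. Hence $\|\Pi_jf\|_{L^p(\Omega)}=O(2^{-js})$, and (29) applies. ∎

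We come to the main result, in which the penalty is almost the classical one. Its proof uses only Lemma 8 and Theorem 9.

If $A$ is the self-adjoint operator of a closed nonnegative form $J$, the solution of (2) is $f_\lambda=(I+\lambda A)^{-1}f$. The iterated regularizers are defined by $f_{\lambda,1}=f_\lambda$ and

$$f_{\lambda,\ell+1}=f_{\lambda,\ell}+(I+\lambda A)^{-1}(f-f_{\lambda,\ell}).$$

**Theorem 14.** *Let $\Omega$ be a bounded Lipschitz domain, $m\ge1$ an integer and $0<\varepsilon<1$. There is a quadratic form $J$ on $H^m$ satisfying (5) whose operator $A$ has*

$$D(A^{s/2m})=H^s\quad\text{with equivalent norms, for every }s\ge0. \tag{31}$$

*For this one penalty, every integer $\ell\ge1$ and $0<\lambda\le1$,*

$$\|f-f_{\lambda,\ell}\|_r\le C\lambda^{(s-r)/2m}\|f\|_s,\qquad f\in H^s,\quad0\le r\le s\le r+2m\ell, \tag{32}$$

*and, for all $f\in L^2(\Omega)$,*

$$\|f-f_{\lambda,\ell}\|_0+\lambda^\ell\|f\|_0\asymp\inf_{g\in H^{2m\ell}}\big\{\|f-g\|_0+\lambda^\ell\|g\|_{2m\ell}\big\}. \tag{33}$$

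*The constants may depend on $\Omega,m,\varepsilon,\ell,r,s$, but not on $f$ or $\lambda$.*

*Proof.* Let $\pi$ be the orthogonal projection of $L^2(\Omega)$ onto $\mathcal P_{m-1}$. By Poincaré's inequality,

$$a(u,v)=\int_\Omega\nabla^mu\cdot\nabla^mv\,dx+\langle\pi u,\pi v\rangle$$

is an equivalent inner product on $H^m$. So $\langle\Gamma f,g\rangle=a(\Lambda^{-m}f,\Lambda^{-m}g)$ defines a bounded, positive, invertible operator $\Gamma$ on $L^2(\Omega)$.

Let $u$ and $v$ be unit vectors in the ranges of $\Pi_i$ and $\Pi_l$, with $i\le l$. Integrate by parts once, and use Lemma 8 and the trace inequality $\|g\|_{L^2(\partial\Omega)}^2\le C\|g\|_0\|g\|_1$. This gives

$$
\begin{aligned}
|a(u,v)|&\le1+C\|u\|_{m+1}\|v\|_{m-1}+C\|\nabla^mu\|_{L^2(\partial\Omega)}\|\nabla^{m-1}v\|_{L^2(\partial\Omega)}\\
&\le C2^{m(i+l)}2^{-(l-i)/2}.
\end{aligned}
$$

Therefore

$$\|\Pi_i\Gamma\Pi_l\|\le C2^{-|i-l|/2}. \tag{34}$$

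Call a bounded operator $B$ *banded* if $\Pi_iB\Pi_l=0$ whenever $|i-l|$ exceeds some fixed number. The banded operators form an algebra, and by (34) $\Gamma$ is a norm limit of self-adjoint banded operators. The same is true of $\log\Gamma$, which is a norm limit of real polynomials in $\Gamma$. We can thus choose a self-adjoint banded $B$ with

$$(1-\varepsilon)\Gamma\le e^B\le(1+\varepsilon)\Gamma. \tag{35}$$

By Theorem 9, $B$ is bounded on every $H^s$, $s\in\mathbb R$. Hence so are both $e^B$ and its inverse $e^{-B}$. It follows that $A_1=\Lambda^me^B\Lambda^m$ is an isomorphism of $H^{s+2m}$ onto $H^s$ for every real $s$. Define

$$A=(I-\pi)A_1(I-\pi),\qquad J(u)=\langle Au,u\rangle,\quad u\in H^m.$$

Since $a(u-\pi u,u-\pi u)=|u|_m^2$, (35) gives (5). In particular $J$ is closed, and its self-adjoint operator is the restriction of $A$ to $\{u\in H^m:Au\in H^0\}$.

The projection $\pi$ maps every $H^{-k}$ into the polynomials, so $A-A_1$ maps $H^m$ into every $H^s$. Hence, for $u\in H^m$ and $s\ge0$,

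$$Au\in H^s\iff A_1u\in H^s\iff u\in H^{s+2m}.$$

By induction, $D(A^n)=H^{2mn}=D(\Lambda^{2mn})$ for all $n$. The norms are equivalent by the closed graph theorem. Interpolation between domains of powers of positive self-adjoint operators gives (31).

The operator $A$ has compact resolvent. Let $\mu_i$ be its eigenvalues, and let $c_i$ be the coefficients of $f$ in an orthonormal eigenbasis. By (31),

$$\|f-f_{\lambda,\ell}\|_r^2\asymp\sum_i(1+\mu_i)^{r/m}\Big(\frac{\lambda\mu_i}{1+\lambda\mu_i}\Big)^{2\ell}c_i^2.$$

For $0\le\tau\le2\ell$ we have $(\lambda\mu/(1+\lambda\mu))^{2\ell}\le\lambda^\tau(1+\mu)^\tau$. Taking $\tau=(s-r)/m$ proves (32).

Finally, the squares of both sides of (33) are equivalent to $\sum_i\min\{1,\lambda(1+\mu_i)\}^{2\ell}c_i^2$. For the right side, this follows from (31) by minimizing over each coefficient of $g$ separately. ∎

For $\Omega=(0,1)$, Theorem 14 gives $\|f-f_\lambda\|_0^2\le C\lambda^2\|f\|_{2m}^2$ for every $f\in H^{2m}$, in place of the order $\lambda^{1+1/2m}$ of Theorem 1. By (5) and the min–max principle, the eigenvalues differ from the classical ones only by factors between $1-\varepsilon$ and $1+\varepsilon$.

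The change of penalty is small in norm, but it cannot be of lower order or of finite rank.

**Proposition 15.** *Let $\Omega$ be a bounded Lipschitz domain, and let $J(u)=|u|_m^2+b(u,u)\ge0$, where $b$ is a compact symmetric bilinear form on $H^m$. Then $\|f-f_\lambda\|_0=O(\lambda)$ fails for some $f\in H^{2m}$.*

*Proof.* Compactness of $b$ implies that $J$ is closed. If the rate held for all $f\in H^{2m}$, the spectral theorem would put $H^{2m}$ in the domain of its operator. By the closed graph theorem, the bilinear form of $J$ would then satisfy $|J(f,g)|\le C\|f\|_{2m}\|g\|_0$.

Place the origin at a boundary point where the Lipschitz graph is differentiable, with tangent half-space $\{x_d>0\}$. For $F,G\in C_c^\infty(\mathbb R^d)$ take $f=h^{m-d/2}F(x/h)$ and $g=h^{m-d/2}G(x/h)$. Both tend weakly to zero in $H^m$ as $h\to0$, so $b(f,g)\to0$. In the limit,

$$\Big|\int_{x_d>0}\nabla^mF\cdot\nabla^mG\,dx\Big|\le C_F\|G\|_{L^2(\mathbb R^d)}.$$

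Let $F=x_d^m/m!$ on the unit ball, and let $G$ be supported in that ball. The left side becomes $|\int_{x_d=0}\partial_d^{m-1}G|$, which is not controlled by the $L^2$ norm of $G$. ∎

We close with two applications of the penalty $J$ of Theorem 14. The first concerns ill-posed problems. Let $\mathcal T$ be a linear map from $L^2(\Omega)$ into a Hilbert space, with $\|\mathcal Tu\|\asymp\|u\|_{-a}$ for some $a>0$. Suppose that $\|g-\mathcal Tf\|\le\delta$ and $\|f\|_s\le1$, where $0<s\le2m+a$.

Natterer's theorem [13] states, for the norms of any Hilbert scale, that Tikhonov regularization with the norm of index $m$ and $\lambda=\delta^{2(a+m)/(a+s)}$ then has error $O(\delta^{s/(a+s)})$ in the norm of index $0$. By (31) it applies to the scale generated by $(I+A)^{1/2m}$, that is, to the minimizer of

$$\|\mathcal Tu-g\|^2+\lambda\big(\|u\|_0^2+J(u)\big).$$

The only hypothesis on $f$ is now its Sobolev smoothness.

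The second application concerns smoothing splines, which motivated [22]. Let $m>d/2$, and let $t_1,\dots,t_n\in\Omega$ satisfy the sampling inequality

$$\|u\|_0^2\le C_0\Big(\frac1n\sum_{i=1}^nu(t_i)^2+n^{-2m/d}|u|_m^2\Big),\qquad u\in H^m. \tag{36}$$

This is the standard inequality for sufficiently many quasi-uniform points (cf. [17, 23]). Let $S_{n,\lambda}$ minimize $\lambda J(u)+\frac1n\sum_i[u(t_i)-f(t_i)]^2$ over $H^m$.

For $f\in H^{2m}=D(A)$, test the Euler equation with $e=f-S_{n,\lambda}$. We get

$$\lambda J(e)+\frac1n\sum_{i=1}^ne(t_i)^2=\lambda\langle Af,e\rangle\le C\lambda\|f\|_{2m}\|e\|_0.$$

By (5) and (36), $\|e\|_0^2$ is at most $C(1+n^{-2m/d}/\lambda)$ times the left side. Hence

$$\|f-S_{n,\lambda}\|_0\le C\big(\lambda+n^{-2m/d}\big)\|f\|_{2m}, \tag{37}$$

where $C$ depends on the points only through $C_0$. The bias of this smoothing spline thus has the full order for every $f\in H^{2m}$, whatever its derivatives are on the boundary.
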